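# How Far Beyond Message Passing Does the Replica Formula Reach? A sharp factor of two for non-convex generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-dimensional linear regression, convex penalties cannot beat Bayes-optimal approximate message passing (Bayes AMP). Vilucchio, Dandi, Pirio Rossignol, Gerbelot and Krzakala extended the replica formula to non-convex generalized linear models by matching Gordon's lower bound with an AMP iteration. Their iteration starts from the teacher, so the estimators it describes might be more accurate than Bayes AMP. We determine by how much. For every prior, channel, loss and penalty, their accuracy is bounded by a modified Bayes state evolution, in which the displacement of a posterior mean is replaced by a Wasserstein distance. For log-concave channels, it follows that a replica-symmetric estimator with $n$ samples is never more accurate than Bayes AMP with $2n$ samples. The factor two is optimal. We find the exact recovery threshold of these estimators for binary signals, and in the sparse limit it is half that of Bayes AMP. Between the two thresholds, weak convexity and the replicon condition hold, yet no first-order method reaches the minimum.

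## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ be a Gaussian design and $\theta\in\mathbb R^d$ a teacher vector, and let the labels $y$ depend on $X\theta/\sqrt d$. We consider the estimator

$$
\hat w\in\operatorname*{arg\,min}_{a\le \|w\|^2/d\le b}\mathcal A_d(w),\qquad
\mathcal A_d(w)=\frac1d\Big[\sum_{\mu=1}^n\ell\Big(y_\mu,\frac{(Xw)_\mu}{\sqrt d}\Big)+\sum_{i=1}^d r(w_i)\Big]. \tag{1}
$$

Neither $\ell$ nor $r$ need be convex. Vilucchio et al. [1] show that the replica-symmetric formula gives the limit of (1) under two conditions: the proximal maps are Lipschitz, and the replicon condition holds. Gordon's inequality supplies the lower bound, and an AMP iteration attains it.

That iteration is initialized with a noisy copy of $\theta$. It therefore proves that a good vector exists, but does not say that an algorithm can find it. This suggests a question.

> Can an estimator described by the replica formula be more accurate than Bayes AMP, and if so, by how much?

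For least squares with a convex penalty, Celentano and Montanari [2] showed that there is no gain. For unrestricted non-convex estimators the gain is unbounded, since one noiseless measurement determines a binary teacher. We show that the replica-symmetric class lies strictly between the two. Over all priors, log-concave channels, losses and penalties, its largest gain is exactly a factor of two in sample size.

### 1.1 Further related works

**Barriers for convex estimators.** The closest result is [2], which treats the square loss with symmetric convex penalties, under a width condition. Tan, Yang and Rush [3] study the same question for rotationally invariant designs. Both rely on convexity of the penalty.

**Gaussian comparison.** We use Gordon's theorem [4, 5]. Its reading as a Wasserstein constraint on projections of the data appears in [6]. Stojnic [7] applied it to non-convex $\ell_q$ penalties. Our bound concerns all losses and penalties at once.

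**Algorithms.** Bayes AMP is optimal among first-order methods [8, 9]. Montanari and Saeed [10] rule out spurious local minima of ridge-penalized risks at large $n/d$. Montanari and Zhou [11] optimize non-convex risks on the sphere by a two-stage AMP, whose overlaps range over the region accessible to Bayes AMP. Theorem 2.4 adapts the ideas of [9, 11] to general penalties. Our main contributions are Theorems 2.2 and 2.3.

**Hard phases.** The Bayes state evolution and its hard phases are described in [12]. Sparse binary regression is studied in [13], and non-convex penalties are compared with Bayes AMP by physics methods in [14].

**Notation.** For random variables, $\|\cdot\|$ is the $L^2$ norm, and $\mathcal W_2$ is the quadratic Wasserstein distance. Limits in $d$ are in probability. We write $\operatorname{prox}_F(x)=\arg\min_z\{F(z)+(z-x)^2/2\}$. As in [1], $F$ is $V_0$-weakly convex if $V_0F(x)+x^2/2$ is convex.

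## 2 Statement of Main Results

**Assumption 2.1 (Data).** We have $n/d\to\alpha\in(0,\infty)$, and $X$ has i.i.d. $\mathcal N(0,1)$ entries. The teacher is independent of $X$ and has i.i.d. entries of law $P$, with second moment $\rho\in(0,\infty)$. Given $X$ and $\theta$, the labels are independent with $y_\mu\sim P_{\rm out}(\cdot\mid s_\mu)$, where $s=X\theta/\sqrt d$. The channel satisfies $\mathbb E[y^4\mid s]\le C(1+s^4)$.

**Assumption 2.2 (Objective).** The functions $\ell:\mathbb R^2\to\mathbb R$ and $r:\mathbb R\to\mathbb R$ are pseudo-Lipschitz of order two, and $0\le a\le b<\infty$.

Both assumptions hold throughout. Let $\Theta\sim P$ and $G\sim\mathcal N(0,1)$ be independent. Let $S\sim\mathcal N(0,\rho)$ and $Y\sim P_{\rm out}(\cdot\mid S)$, and let $H\sim\mathcal N(0,1)$ be independent of $(S,Y)$. For $(m,q)$ in $\mathcal D=\{a\le q\le b,\ m^2\le\rho q\}$, let $\pi_{m,q}$ be the law of $(Y,\Omega)$, where

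$$
\Omega=\frac m\rho S+\sqrt{q-m^2/\rho}\,H .
$$

Two joint laws, of $(\Theta,G,W)$ and of $(Y,\Omega,Z)$, form an *admissible pair at $(m,q)$* if

$$
\mathbb E\Theta W=m,\qquad \mathbb EW^2=q,\qquad (Y,\Omega)\sim\pi_{m,q},\qquad \sqrt\alpha\,\|Z-\Omega\|\le|\mathbb EGW|. \tag{2}
$$

The *cost* of the pair is $\alpha\mathbb E\ell(Y,Z)+\mathbb Er(W)$. Let $\Phi(m,q)$ be the infimum of the cost, and put $\mathcal A^\star=\min_{\mathcal D}\Phi$. This is the scalar form of Gordon's auxiliary problem.

**Remark.** Introducing multipliers in (2) gives the energy of [1, Section 6]:

$$
\mathcal E=\frac{\kappa\tau}2+\nu m-\frac{\eta q}2+\alpha\mathbb E\inf_z\Big[\ell(Y,z)+\frac{\kappa(z-\Omega)^2}{2\tau}\Big]+\mathbb E\inf_w\Big[r(w)+\frac{\eta w^2}2-(\nu\Theta+\kappa G)w\Big].
$$

Weak duality gives $\inf_\tau\mathcal E\le\Phi(m,q)$. We keep $(m,q)$ outermost, so our lower bound is at least as strong as the sup-inf of [1], and is tight whenever that one is.

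**Definition 2.1 (Replica symmetry).** Problem (1) is *replica symmetric* if all minimizers of $\Phi$ have the same $(|m|,q)$, and for one of them there are $V,\eta,\kappa>0$ and $\nu\in\mathbb R$ with the following properties.

1. *Weak convexity.* The functions $\ell(y,\cdot)$ and $r$ are $V_L$- and $V_R$-weakly convex, with $V<V_L$ and $1/\eta<V_R$. Set
$$f(x)=\operatorname{prox}_{r/\eta}(x/\eta),\qquad g(y,\omega)=\big(\operatorname{prox}_{V\ell(y,\cdot)}(\omega)-\omega\big)/V.$$
2. *Fixed point.* With $f$ evaluated at $\nu\Theta+\kappa G$ and $g$ at $(Y,\Omega)$,
$$
m=\mathbb E\Theta f,\quad q=\mathbb Ef^2,\quad V=\mathbb Ef',\quad \kappa^2=\alpha\mathbb Eg^2,\quad \nu=\frac{\alpha\,\mathbb E[(S-\frac mq\Omega)g]}{\rho-m^2/q}, \tag{3}
$$
and $\mathcal A^\star=\alpha\mathbb E\ell(Y,\Omega+Vg)+\mathbb Er(f)$.
3. *Replicon.* $\Lambda:=\alpha\,\mathbb E(f')^2\,\mathbb E(\partial_\omega g)^2<1$.

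The next statement is the theorem of [1] in our setting. We include a proof because the hypotheses differ slightly.

**Proposition 2.1.** *If (1) is replica symmetric, then $\min\mathcal A_d\to\mathcal A^\star$, and $(\langle\hat w,\theta\rangle/d,\|\hat w\|^2/d)$ converges to the set of minimizers of $\Phi$.*

We call $p^\star=m^2/q$ the *accuracy* of the estimator. After optimal rescaling, its mean squared error is $\rho-p^\star$.

We now define the benchmarks. For $\gamma\ge0$, let

$$Q(\gamma)=\big\|\mathbb E[\Theta\mid\sqrt\gamma\,\Theta+G]\big\|^2 .$$

For $p\in[0,\rho)$, write $S=\bar S+S_\perp$, a sum of independent centered Gaussians of variances $p$ and $\rho-p$. The label $Y$ still depends only on $S$. Define

$$
I(p)=\frac{\mathbb E\big(\mathbb E[S_\perp\mid Y,\bar S]\big)^2}{(\rho-p)^2},\qquad
J(p)=\frac{\mathbb E\,\mathcal W_2^2\big(\operatorname{Law}(S_\perp\mid Y,\bar S),\,\mathcal N(0,\rho-p)\big)}{(\rho-p)^2}.
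$$

Thus $I$ measures how far the label moves the mean of $S_\perp$, and $J$ measures how far it moves the whole law. With $\inf\emptyset=\rho$, set

$$
p_{\rm AMP}(\alpha)=\inf\{p<\rho:\ Q(\alpha I(p))\le p\},\qquad
p_{\rm T}(\alpha)=\inf\{p<\rho:\ Q(\alpha J(p))\le p\}.
$$

The first quantity is the accuracy of Bayes AMP [8, 12]. We call the channel *log-concave* if it has a density with respect to a fixed measure, and this density is log-concave in $s$.

**Theorem 2.2 (The factor two).**

1. *For every prior, channel, loss, penalty and shell, $\Phi$ has a minimizer with $m^2\le q\,p_{\rm T}(\alpha)$. In particular, every replica-symmetric problem has $p^\star\le p_{\rm T}(\alpha)$.*
2. *If the channel is log-concave, then $I\le J\le2I$. Hence every replica-symmetric problem has*
$$p^\star\le p_{\rm AMP}(2\alpha).$$

To show that the constant is optimal, take $P=\mathrm{Bernoulli}(\varepsilon)$ with $0<\varepsilon\le1/2$, so that $\rho=\varepsilon$. Let $h(u)=\max\{\mathbb E[G\mathbf 1_E]:\mathbb P(E)=u\}$. This is the Gaussian density at the $u$-quantile. It is concave and vanishes at $0$ and $1$. Put

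$$
T(u,v)=(1-\varepsilon)\,h\Big(\frac u{1-\varepsilon}\Big)+\varepsilon\, h\Big(\frac v\varepsilon\Big),\qquad
\alpha_{\rm RS}(\varepsilon)=\max_{0<u\le\varepsilon}\frac{T(u,u)^2}{2u}.
$$

Let $\alpha_{\rm AMP}(\varepsilon)=\sup_\gamma\gamma(\rho-Q(\gamma))$, the recovery threshold of Bayes AMP for noiseless linear measurements.

**Theorem 2.3 (Exact threshold for binary signals).**

1. *If $\alpha<\alpha_{\rm RS}(\varepsilon)$, there is $\delta>0$ such that every replica-symmetric problem has $p^\star\le\rho-\delta$, whatever the channel, loss, penalty and shell.*
2. *If $\alpha>\alpha_{\rm RS}(\varepsilon)$, there are $\lambda,M>0$ such that the problem*
$$y=s+\mathcal N(0,\sigma^2),\quad \ell(y,z)=\tfrac12(y-z)^2,\quad r(w)=\lambda\big(w+M|w(1-w)|\big),\quad [a,b]=[0,1]$$
*is replica symmetric for all small $\sigma>0$. Moreover $\lim_d\|\hat w-\theta\|^2/d=o(\sigma^2)$ as $\sigma\to0$.*
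3. *As $\varepsilon\to0$, we have $\alpha_{\rm RS}\sim\varepsilon\log(1/\varepsilon)$ and $\alpha_{\rm AMP}\sim2\varepsilon\log(1/\varepsilon)$.*

Finally, we say when the teacher can be removed from the algorithm of [1]. A *first-order method* keeps one list of vectors in $\mathbb R^d$ and one in $\mathbb R^n$. Initially they hold finitely many independent standard Gaussian vectors, and the second also holds $y$. Each step applies a continuous function of at most linear growth coordinatewise to one list, multiplies the result by $X/\sqrt d$ or $X^\top/\sqrt d$, and appends the product to the other list. The functions and the number of steps may depend on the model, but not on $d$.

The output $w$ is another such coordinatewise function, with $\lim\|w\|^2/d\in[a,b]$. Projecting it on the shell changes $\mathcal A_d$ by $o(1)$.

**Theorem 2.4 (When the teacher is needed).** *Let (1) be replica symmetric. The following hold with probability tending to one.*

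1. *If $p^\star\le p_{\rm AMP}(\alpha)$, then for each $\delta>0$ some first-order method achieves $\mathcal A_d(w)\le\mathcal A^\star+\delta$.*
2. *If $p^\star>p_{\rm AMP}(\alpha)$, there is $\delta>0$ such that each first-order method has $\mathcal A_d(w)\ge\mathcal A^\star+\delta$.*

## 3 Applications of the Main Results

### 3.1 Regression and Classification

The factor two applies to regression with Gaussian or Laplace noise, and to logistic, probit and sign labels. For Gaussian noise of variance $\sigma^2$, the conditional laws in the definition of $J$ are Gaussian, and

$$
I(p)=\frac1{\sigma^2+\rho-p},\qquad J(p)=\frac{2I(p)}{1+\sigma/\sqrt{\sigma^2+\rho-p}}.
$$

The factor two therefore improves to $c_\sigma=2/(1+\sigma/\sqrt{\sigma^2+\rho})$. At unit signal-to-noise ratio, $c_\sigma<1.18$.

### 3.2 Robust M-Estimation

In the contamination model of [1], each Gaussian-noise label is replaced with probability $\epsilon_0$ by an independent $\mathcal N(0,\Sigma)$ outlier. This channel is not log-concave, but part 1 of Theorem 2.2 applies.

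By convexity of $\mathcal W_2^2$, revealing which labels are outliers can only increase $J$. So $J(p)\le(1-\epsilon_0)c_\sigma/(\sigma^2+\rho-p)$. Regressing $S_\perp$ linearly on $Y-(1-\epsilon_0)\bar S$ gives

$$
I(p)\ge\frac{(1-\epsilon_0)^2}{(1-\epsilon_0)(\sigma^2+\rho-p)+\epsilon_0\Sigma+\epsilon_0(1-\epsilon_0)p}.
$$

Hence $p^\star\le p_{\rm AMP}(C\alpha)$, with $C=c_\sigma\big[1+\frac{\epsilon_0}{\sigma^2}\big(\frac\Sigma{1-\epsilon_0}+\rho\big)\big]$. For $\epsilon_0=0.1$ and $\sigma^2=\Sigma=\rho=1$, we get $C<1.42$. This holds for every prior and every loss, including the Tukey and Cauchy losses.

### 3.3 Replica Symmetry Does Not Make Optimization Easy

Let $\alpha_{\rm RS}<\alpha<\alpha_{\rm AMP}$, and choose $\gamma$ with $\gamma(\rho-Q(\gamma))>\alpha$. Then $p_{\rm AMP}(\alpha)\le Q(\gamma)<\rho$ for every $\sigma$. For small $\sigma$, the problem of Theorem 2.3(2) is replica symmetric and its accuracy is close to $\rho$. By Theorem 2.4, no first-order method approaches its minimum.

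The window is nonempty for small $\varepsilon$ by Theorem 2.3(3). Numerically, it is about $(0.405,\,0.48)$ at $\varepsilon=1/2$.

## 4 Outline of Proof

An admissible pair pays only for the law of $W$ and the law of $(Y,Z)$. We keep both laws and change the teacher, replacing $\Theta$ by a sample from its posterior in a Gaussian channel. This lowers the overlap from $m$ to some $m'$ and increases the right side of the constraint in (2). We spend the increase on moving $\Omega$ to the law required at $m'$. Both the gain and the expense are proportional to $|m-m'|$, so their comparison does not involve $\ell$ or $r$.

**Proposition 4.1 (Resampling).** *Let $p=Q(\gamma)<\rho$ and $\gamma\ge\alpha J(p)$. If $m^2>pq$, then for every admissible pair at $(m,q)$ there is an admissible pair of the same cost at some $(m',q)$ with $m'^2\le pq$.*

For binary signals the best change of teacher is explicit, which gives $\alpha_{\rm RS}$. Above that threshold, we construct a penalty for which every competitor costs more than the solution near the teacher.

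Two further statements connect the scalar problem to (1). Write $q(w)=\|w\|^2/d$ and $m(w)=\sqrt\rho\,\langle w,\theta\rangle/(\sqrt d\,\|\theta\|)$. On the shell, $m(w)=\langle w,\theta\rangle/d+o(1)$ uniformly.

**Proposition 4.2 (Gordon's bound).** *For every closed $\mathcal C\subset\mathcal D$,*
$$\min\{\mathcal A_d(w):(m(w),q(w))\in\mathcal C\}\ge\min_{\mathcal C}\Phi-o(1).$$

**Proposition 4.3 (Attainment).** *Let (1) be replica symmetric and $\delta>0$. A first-order method that is also given $\theta$ achieves $\mathcal A^\star+\delta$. If $p^\star\le p_{\rm AMP}(\alpha)$, so does one that is not given $\theta$.*

We prove that the constant two is optimal using the linear channel at low noise. We do not claim that $p_{\rm T}$ is attained for every prior and channel. Our hardness statement concerns first-order methods as defined above, which excludes spectral initializations.

## 5 Preliminaries

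### 5.1 The Scalar Functions

The function $Q$ is continuous and nondecreasing, and tends to $\rho$ at infinity [15].

**Lemma 5.1.** *The function $I$ is nondecreasing and lower semicontinuous.*

*Proof.* For $p'<p$, realize $\bar S$ as $\bar S'$ plus an independent Gaussian. Then $\mathbb E[S_\perp\mid S,\bar S',Y]=\frac{\rho-p}{\rho-p'}(S-\bar S')$. So $\mathbb E[S-\bar S'\mid Y,\bar S']/(\rho-p')$ is a conditional expectation of $\mathbb E[S_\perp\mid Y,\bar S]/(\rho-p)$, and Jensen's inequality gives $I(p')\le I(p)$.

Next, realize $\bar S=\sqrt p\,H_p$ with $H_p=\sqrt p\,S/\rho+\sqrt{1-p/\rho}\,H$. Then

$$(\rho-p)^2I(p)=\sup_F\mathbb E\big[2(S-\bar S)F(Y,H_p)-F(Y,H_p)^2\big],$$

where $F$ ranges over bounded continuous functions. Each expectation is continuous in $p$. ∎

**Lemma 5.2.** *The function $\Phi$ is continuous on $\mathcal D$. A pair that violates only the last constraint of (2), by at most $\delta\le1$, has cost at least $\Phi(m,q)-C\delta$.*

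*Proof.* Moving $Z$ toward $\Omega$ by at most $\delta/\sqrt\alpha$ in $L^2$ restores the constraint. All variables are bounded in $L^2$, so the cost changes by $O(\delta)$.

For continuity, write $W=\frac m\rho\Theta+\sqrt{q-m^2/\rho}\,W_1$, with $\|W_1\|=1$ and $\mathbb E\Theta W_1=0$. Varying $(m,q)$ with $W_1$ and $H$ fixed moves $W$ and $\Omega$ uniformly continuously in $L^2$. Now apply the first part. ∎

### 5.2 Technical Framework

**Theorem 5.3 (Gordon [4]; see [5]).** *Let $K$ be compact, and let $v:K\to\mathbb R^d$ and $\psi:K\times\mathbb R^n\to\mathbb R$ be continuous. For independent standard Gaussian $\tilde X\in\mathbb R^{n\times d}$, $\mathbf g\in\mathbb R^d$ and $\mathbf h\in\mathbb R^n$, and every $c$,*

$$
\mathbb P\Big(\min_{x\in K}\max_{\|u\|\le1}u^\top\tilde Xv(x)+\psi(x,u)<c\Big)\le2\,\mathbb P\Big(\min_{x\in K}\max_{\|u\|\le1}\|v(x)\|\mathbf h^\top u+\|u\|\mathbf g^\top v(x)+\psi(x,u)\le c\Big).
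$$

The next lemma is standard state evolution, obtained by the conditioning method of [16, 17]. It also covers methods that are given $\theta$.

**Lemma 5.4.** *For a first-order method, the empirical joint laws of the two lists, together with $\theta$ and $s$ respectively, converge in $\mathcal W_2$. Let $W_0=\Theta$. Let $W_1,W_2,\dots$ and $U_1,U_2,\dots$ be the limits of the vectors multiplied by $X$ and by $X^\top$. There are centered Gaussian families $(\Omega_j)$ and $(G_i)$ with*

$$\Omega_0=S,\qquad\mathbb E\Omega_j\Omega_k=\mathbb EW_jW_k,\qquad \mathbb EG_iG_k=\alpha\mathbb EU_iU_k.$$

*Both are independent of the initial Gaussian vectors, $(G_i)$ is independent of $\Theta$, and $Y$ depends on $(\Omega_j)$ only through $S$. The products have the following limits.*

- *$Xw^j/\sqrt d$ tends to $\Omega_j+\sum_ic_iU_i$, where $\sum_ic_iG_i$ is the $L^2$ projection of $W_j$ on the span of the earlier $G_i$.*
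- *$X^\top u^i/\sqrt d$ tends to $G_i+\alpha\sum_jc_jW_j$, where $\sum_jc_j\Omega_j$ is the projection of $U_i$ on the span of the earlier $\Omega_j$.*

*Proof.* Treat $s$ as the zeroth product. The empirical law of $(s,y)$ converges by Assumption 2.1. Continuous maps of linear growth preserve $\mathcal W_2$ convergence. We argue by induction, for a product $Xw$ in which $w$ has limit $W$. The other case is symmetric.

The asserted rule is linear in $W$. It remains valid for earlier $W_j$ as the span of the $G_i$ grows, because later Gaussian innovations are independent of $W_j$.

If $W$ lies in the span of the earlier $W_j$, then $\|X\|_{\rm op}=O(\sqrt d)$ shows that the product is within $o(\sqrt d)$ of a combination of earlier products. Such a step can be dropped. So we may assume that the limiting Gram matrices are invertible and, by linearity, that $w$ is orthogonal to the earlier $w^j$.

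Let $\Pi$ be the projection on the span of the earlier $u^i$. Given the past, $(1-\Pi)Xw$ has the law of $\|w\|(1-\Pi)\mathbf h$ for a fresh Gaussian vector $\mathbf h$, and $\|\Pi\mathbf h\|=O(1)$ in probability. This gives the new $\Omega$. The part $\Pi Xw$ is determined by the inner products

$$d^{-3/2}\langle u^i,Xw\rangle=d^{-1}\langle X^\top u^i/\sqrt d,\,w\rangle\to\mathbb EG_iW,$$

which give the stated coefficients. ∎

Finally, let $A,A'$ be centered and jointly Gaussian with equal variances, and let $F$ be Lipschitz. Then

$$\|F(A)-F(A')\|^2\le\mathbb EF'(A)^2\,\|A-A'\|^2. \tag{4}$$

This follows from the Hermite expansion and the inequality $1-c^k\le k(1-c)$ for $|c|\le1$.

## 6 Proofs for the Bound on the Accuracy

**Proof of Proposition 4.1.** Take an admissible pair at $(m,q)$. Replacing $G$ by $-G$ if necessary, assume that $m\,\mathbb EGW\ge0$.

*Changing the teacher.* Let $O=\sqrt\gamma\,\Theta+G$ and $\bar\Theta=\mathbb E[\Theta\mid O]$, so that $\|\bar\Theta\|^2=p$. Draw $\Theta'$ from the posterior of $\Theta$ given $O$, conditionally independently of $(\Theta,G,W)$. Put $G'=O-\sqrt\gamma\,\Theta'$.

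The pair $(\Theta',O)$ has the law of $(\Theta,O)$; this is the Nishimori identity. Hence $(\Theta',G')$ has the law of $(\Theta,G)$. The new overlap is

$$m'=\mathbb E\Theta'W=\mathbb E\bar\Theta W,\qquad |m'|\le\sqrt{pq}<|m|.$$

In particular $m-m'$ has the sign of $m$. Since $G'=G+\sqrt\gamma(\Theta-\Theta')$,

$$|\mathbb EG'W|=|\mathbb EGW|+\sqrt\gamma\,|m-m'|. \tag{5}$$

*Moving $\Omega$.* Decompose $W$ orthogonally as

$$W=\frac{m'}p\bar\Theta+\beta(\Theta-\bar\Theta)+W_\perp,\qquad\beta=\frac{m-m'}{\rho-p}.$$

Terms containing $m'/p$ are omitted if $p=0$.

Sample $(Y,\bar S)$ as in the definition of $J(p)$. Independently, sample $\zeta\sim\mathcal N(0,\rho-p)$ and $H$. Let $\mathcal T$ be the monotone map from $\mathcal N(0,\rho-p)$ to $\operatorname{Law}(S_\perp\mid Y,\bar S)$. Then $(Y,\bar S,\mathcal T(\zeta))$ has the law of $(Y,\bar S,S_\perp)$. Monotone couplings are optimal on the line, so $\|\mathcal T(\zeta)-\zeta\|^2=(\rho-p)^2J(p)$. Define

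$$
\Omega=\frac{m'}p\bar S+\beta\,\mathcal T(\zeta)+\|W_\perp\|H,\qquad
\Omega'=\frac{m'}p\bar S+\beta\,\zeta+\|W_\perp\|H.
$$

The first variable has variance $q$ and covariance $m'+\beta(\rho-p)=m$ with $S=\bar S+\mathcal T(\zeta)$. Hence $(Y,\Omega)\sim\pi_{m,q}$.

The variable $\zeta$ is independent of $(Y,\bar S,H)$. So the law of $(Y,\Omega')$ is unchanged if $\zeta$ is replaced by a Gaussian independent of everything, including $S$. After that replacement, $\Omega'$ has variance $q$ and covariance $m'$ with $S$. Hence $(Y,\Omega')\sim\pi_{m',q}$.

Finally, draw $Z$ from its original conditional law given $(Y,\Omega)$. By (2) and (5),

$$
\sqrt\alpha\,\|Z-\Omega'\|\le|\mathbb EGW|+\sqrt{\alpha J(p)}\,|m-m'|\le|\mathbb EG'W|.
$$

Thus $(\Theta',G',W)$ and $(Y,\Omega',Z)$ form an admissible pair at $(m',q)$. The laws of $W$ and $(Y,Z)$ have not changed, so neither has the cost. ∎

**Proof of Theorem 2.2.** *Part 1.* If $p_{\rm T}=\rho$ there is nothing to prove. Otherwise, take $p<\rho$ with $Q(\alpha J(p))\le p$. By continuity of $Q$, there is $\gamma\ge\alpha J(p)$ with $Q(\gamma)=p$. Proposition 4.1 shows that the minimum of $\Phi$ over $\{m^2\le pq\}$ is $\mathcal A^\star$. Let $p$ decrease to $p_{\rm T}$, and use Lemma 5.2 and compactness.

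*Part 2.* The distance $\mathcal W_2$ dominates the difference of means, so $I\le J$.

For a log-concave channel, the conditional law of $S_\perp$ has a log-concave density with respect to $\mathcal N(0,\rho-p)$. Caffarelli's contraction theorem [18] states that the monotone map from a Gaussian to such a measure is $1$-Lipschitz. Hence $0\le\mathcal T'\le1$. Conditionally on $(Y,\bar S)$, Gaussian integration by parts and the Gaussian Poincaré inequality give

$$
\mathbb E[\zeta\,\mathcal T(\zeta)]=(\rho-p)\,\mathbb E\mathcal T'\ge(\rho-p)\,\mathbb E(\mathcal T')^2\ge\operatorname{Var}\mathcal T(\zeta).
$$

Averaging over $(Y,\bar S)$,

$$
(\rho-p)^2J(p)\le2(\rho-p)-2\,\mathbb E\operatorname{Var}(S_\perp\mid Y,\bar S)=2(\rho-p)^2I(p).
$$

Since $Q$ is nondecreasing, $p_{\rm T}(\alpha)\le p_{\rm AMP}(2\alpha)$. ∎

## 7 Proofs for the Binary Threshold

Let $W^\circ$ take values in $\{0,1\}$, and put $u=\mathbb P(\Theta=0,W^\circ=1)$ and $v=\mathbb P(\Theta=1,W^\circ=0)$. Then

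$$\|W^\circ-\Theta\|^2=u+v,\qquad\mathbb EGW^\circ\le T(u,v). \tag{6}$$

Equality holds if $W^\circ$ flips the zeros with the largest $G$ and the ones with the smallest $G$. We also have, for $v>0$,

$$T(u,v)\le\max(1,u/v)\sqrt{\alpha_{\rm RS}(u+v)}. \tag{7}$$

Indeed, if $u>v$, concavity and $h(0)=0$ give $T(u,v)\le(u/v)T(v,v)$. If $u\le v$, note that $h'(x/(1-\varepsilon))\ge h'(x/\varepsilon)$, so $T(u,v)\le T(v,u)$. Concavity then gives $T(u,v)\le T(\frac{u+v}2,\frac{u+v}2)$.

**Proof of Theorem 2.3(1).** Choose $u$ with $T(u,u)>\sqrt{2\alpha u}$. Let $\Theta'$ attain equality in (6) with $v=u$, so that $\Theta'\sim P$.

Consider an admissible pair at $(m,q)$ with $m\ne0$. Put $c=m/\rho$ and $t=\|W-c\Theta\|$, so that $|\mathbb EGW|\le t$. Draw $W'$ such that $(\Theta',W')$ has the law of $(\Theta,W)$, and let $m'=\mathbb E\Theta W'$. Then

$$
|\mathbb EGW'|\ge|c|\,T(u,u)-t,\qquad\|W'-W\|\le|c|\sqrt{2u}+2t,\qquad|m'|\le|c|(\varepsilon-u)+t.
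$$

Take $(S,\Omega,\Omega')$ centered Gaussian with the Gram matrix of $(\Theta,W,W')$. Draw $Y$ given $S$, and then $Z$ given $(Y,\Omega)$. We get

$$\sqrt\alpha\,\|Z-\Omega'\|\le t+\sqrt\alpha\,\big(|c|\sqrt{2u}+2t\big).$$

Suppose that $t/|c|$ is below a small constant depending only on $\alpha$ and $\varepsilon$. Then $(\Theta,G,W')$ and $(Y,\Omega',Z)$ are admissible at $(m',q)$ with the same cost, and $|m'|\le(1-\frac u{2\varepsilon})|m|$. If $(m,q)$ minimizes $\Phi$, Lemma 5.2 yields another minimizer with smaller $|m|$, contrary to Definition 2.1. Since $t^2/c^2=\rho^2(1/p^\star-1/\rho)$, the claim follows. ∎

**Proof of Theorem 2.3(2).** Write $r=\lambda\varrho$, and take $M>1$. The function $\varrho(w)+Mw^2$ is convex. The subdifferential of $\varrho$ is $[1-M,1+M]$ at both $0$ and $1$.

Realize all laws of $(\Theta,G,W)$ on one space carrying $\Theta$, $G$ and an independent uniform variable. Put $\Delta=W-\Theta$, $e=\|\Delta\|^2$ and $\tau=\mathbb EG\Delta$. Since $\|Y-\Omega\|^2=\sigma^2+e$, minimizing the cost over $Z$ and the sign of $G$ leaves, up to a constant, the functional

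$$
F_\sigma(W)=\tfrac12\big(\sqrt{\alpha(\sigma^2+e)}-\tau\big)_+^2+\lambda R,\qquad R=\mathbb E\varrho(W)-\mathbb E\varrho(\Theta).
$$

We minimize it over all of $L^2$. The minimizer will be close to $\Theta$, so the shell constraint is inactive.

*Step 1: a global lower bound.* Round $W$ to the nearest $W^\circ\in\{0,1\}$. Define $u,v$ as above, and set $D=W-W^\circ$, $e^\circ=u+v$ and $N=\mathbb E|W(1-W)|$. Pointwise, $|D|+D^2\le3|W(1-W)|$. Therefore

$$
R\ge u-v+(M-3)N,\qquad\tau\le T(u,v)+\sqrt{3N},\qquad\sqrt e\ge\sqrt{e^\circ}-\sqrt{3N}.
$$

Choose $\delta\in(0,1)$ so small that

$$c:=\sqrt\alpha\,(1-\sqrt{3\delta})-\tfrac{1+\delta}{1-\delta}\sqrt{\alpha_{\rm RS}}-\sqrt{3\delta}>0.$$

Set $M=4+2/\delta$ and $\lambda=\min\{c^2/4,\ \alpha/(16M)\}$. There are three cases.

- If $N\ge\delta e^\circ$, then $R\ge e^\circ+N$.
- If $u-v\ge\delta e^\circ$, then $R\ge\delta e^\circ+N$.
- Otherwise $u/v<\frac{1+\delta}{1-\delta}$, and (7) gives $\sqrt{\alpha e}-\tau\ge c\sqrt{e^\circ}$. As $R\ge N-e^\circ$, we get $F_\sigma\ge\lambda(e^\circ+N)$.

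In all cases,

$$F_\sigma(W)\ge\lambda\delta\,(e^\circ+N). \tag{8}$$

*Step 2: localization.* We have $F_\sigma(\Theta)=\alpha\sigma^2/2$. The following estimates are uniform on the set $\mathcal S=\{F_\sigma\le\alpha\sigma^2/2+\sigma^3\}$, as $\sigma\to0$.

By (8), $\mathbb E|\Delta|+e=O(\sigma^2)$. For each $t>0$,

$$|\tau|\le t\,\mathbb E|\Delta|+\|(|G|-t)_+\|\sqrt e,$$

so $\tau=o(\sigma)$. Zero is a subgradient of $\varrho$ at $0$ and at $1$, so $R\ge-Me$. It follows that

$$F_\sigma\ge\frac{\alpha\sigma^2}2+\Big(\frac\alpha2-\lambda M\Big)e-o(\sigma^2),$$

and hence $e=o(\sigma^2)$.

*Step 3: uniqueness.* Consider the ball $\|\Delta\|\le\sigma\min(1,\sqrt\alpha/2)$. On it, the function $k(W)=\sqrt{\alpha(\sigma^2+e)}-\tau$ satisfies $k\ge\sqrt\alpha\,\sigma/2$, and its Hessian is at least $\sqrt\alpha/(2^{3/2}\sigma)$. So the Hessian of $k^2/2$ is at least $\alpha/6$, which exceeds $2\lambda M$. Thus $F_\sigma$ is strongly convex on the ball.

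By Step 2, $\mathcal S$ lies in the interior of the ball for small $\sigma$. So $F_\sigma$ has a unique minimizer $W^\star$, and every minimizing sequence converges to it. In particular, $\Phi$ has a unique minimizer.

*Step 4: the conditions of Definition 2.1.* Evaluate $e$ and $\tau$ at $W^\star$, and put

$$\kappa=k(W^\star),\qquad\eta=\nu=\kappa\sqrt{\alpha/(\sigma^2+e)}.$$

As $\sigma\to0$, we have $\kappa\to0$ and $\eta\to\alpha$. Eventually $\eta>4\lambda M$. Then weak convexity holds with $V_R=1/(2\lambda M)$, and $f$ is $(2/\eta)$-Lipschitz.

Stationarity reads $\kappa G-\eta(W^\star-\Theta)\in\partial r(W^\star)$ almost surely. Equivalently, $W^\star=f(\nu\Theta+\kappa G)$. Put $V=\mathbb Ef'=\tau/\kappa$, which is positive because $f$ is nondecreasing and nonconstant.

For the square loss, $g=(y-\omega)/(1+V)$. The identity $\kappa(1+V)=\sqrt{\alpha(\sigma^2+e)}$ gives $\kappa^2=\alpha\mathbb Eg^2$ and $\nu=\alpha/(1+V)$, which completes (3). It also gives $\alpha\mathbb E\ell(Y,\Omega+Vg)=\kappa^2/2$, so the fixed point has value $\mathcal A^\star$.

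Finally, $f$ is constant within distance $\lambda(M-1)$ of $0$ and of $\eta$. Since $\kappa\to0$, we get $\mathbb E(f')^2\to0$, so $\Lambda<1$ for small $\sigma$. Proposition 2.1 then gives $\|\hat w-\theta\|^2/d\to e=o(\sigma^2)$. ∎

**Proof of Theorem 2.3(3).** Let $L=\log(1/\varepsilon)$. From $h(x)\le x\sqrt{2\log(1/x)}$ we get, for small $\varepsilon$,

$$
\alpha_{\rm RS}\le\max_{u\le\varepsilon}\Big(\sqrt{u\log(1/u)}+\sqrt{u\log(\varepsilon/u)}\Big)^2\le\varepsilon(\sqrt L+1)^2.
$$

For $\gamma=cL$ with fixed $c<2$,

$$
Q(\gamma)=\varepsilon\,\mathbb E[\bar\Theta\mid\Theta=1]\le\varepsilon\,\mathbb E\min\Big\{1,\frac\varepsilon{1-\varepsilon}\exp\big(\gamma/2+\sqrt\gamma\,G\big)\Big\}=o(\varepsilon).
$$

So $\alpha_{\rm AMP}\ge(2-o(1))\varepsilon L$.

Lastly, a posterior sample $\Theta'$ at any $\gamma$ has $u=v=\rho-Q(\gamma)$. Gaussian integration by parts gives $\mathbb EG\Theta'=\sqrt\gamma\,u$. By (6), $\gamma u\le T(u,u)^2/u\le2\alpha_{\rm RS}$. Hence $\alpha_{\rm AMP}\le2\alpha_{\rm RS}$, and the three bounds give both asymptotics. ∎

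## 8 Proofs for the High-Dimensional Problem

**Proof of Proposition 4.2.** Let $w_\perp$ be the component of $w$ orthogonal to $\theta$, and let $\tilde s=\sqrt\rho\,X\theta/\|\theta\|$. Then

$$\frac{Xw}{\sqrt d}=\frac{m(w)}\rho\tilde s+\frac{Xw_\perp}{\sqrt d}.$$

The restriction of $X$ to $\theta^\perp$ is independent of $(\tilde s,y)$ given $\theta$. We condition on $(\theta,\tilde s,y)$.

Fix $c<\min_{\mathcal C}\Phi$. Let $K$ be the set of $(w,z)$ such that $(m(w),q(w))\in\mathcal C$, $\|z\|\le(2+\sqrt\alpha)\sqrt{bd}$, and $\sum_\mu\ell(y_\mu,z_\mu)+\sum_ir(w_i)\le cd$. If the constrained minimum is at most $c$ and $\|X\|_{\rm op}\le(2+\sqrt\alpha)\sqrt d$, then

$$\min_K\max_{\|u\|\le1}u^\top(Xw/\sqrt d-z)=0.$$

By Theorem 5.3, this has at most twice the probability that some $(w,z)\in K$ satisfies

$$
\Big\|z-\frac m\rho\tilde s-\sqrt{q-m^2/\rho}\;\mathbf h\Big\|\le\frac{|\mathbf g^\top w_\perp|}{\sqrt d}+1 .
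$$

Pick indices $i$ and $\mu$ uniformly at random. By $\mathcal W_2$ convergence, we can couple $(\theta_i,\mathbf g_i)$ to $(\Theta,G)$, and $(y_\mu,\tilde s_\mu,\mathbf h_\mu)$ to $(Y,S,H)$, within $o(1)$ in $L^2$. Then $W=w_i$ and $Z=z_\mu$ satisfy (2) up to $o(1)$, with cost at most $c+o(1)$, uniformly over such $(w,z)$. By Lemma 5.2 this contradicts $c<\min_{\mathcal C}\Phi$, outside an event of vanishing probability. ∎

**Proof of Proposition 4.3.** *The stationary iteration.* We follow [1, 16]. Suppose a vector with limit $B_0=\nu\Theta+\kappa G$ is available, where $G$ lies in the span of the $G_i$ and the initial Gaussian variables. A method that is given $\theta$ can form one directly.

Set $W_t=f(B_t)$. Multiply by $X$ and subtract the correction of Lemma 5.4 to obtain $\Omega_t$. Set $U_t=g(Y,\Omega_t)$. Multiply by $X^\top$ and subtract the term proportional to $W_t$ to obtain $B_{t+1}$. These steps are allowed, since the proximal problems are strongly convex and so $f$ and $g$ are continuous with linear growth.

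By (3), each $(\Theta,B_t)$ has the law of $(\Theta,B_0)$, and each $(Y,\Omega_t)$ has law $\pi_{m,q}$. For $t\ge1$, Gaussian integration by parts shows that $Xw^t/\sqrt d$ has limit $\Omega_t+VU_{t-1}$. Apply (4) conditionally on $(S,Y)$, and then conditionally on $\Theta$:

$$
\|B_{t+2}-B_{t+1}\|^2=\alpha\|U_{t+1}-U_t\|^2\le\alpha\,\mathbb E(\partial_\omega g)^2\,\|W_{t+1}-W_t\|^2\le\Lambda\|B_{t+1}-B_t\|^2 .
$$

Therefore

$$\lim_d\mathcal A_d(w^t)=\alpha\mathbb E\ell(Y,\Omega_t+VU_{t-1})+\mathbb Er(W_t)=\mathcal A^\star+O(\Lambda^{t/2}).$$

It is enough to start from $\nu'\Theta+\kappa G$ with $\nu'$ arbitrarily close to $\nu$. Indeed, for fixed $t$, the parameters of the first $t$ steps tend to those of (3) as $\nu'\to\nu$. The displayed relations then hold up to errors that vanish in this limit, and the output can be rescaled to squared norm $q$.

*Starting without the teacher.* Let $\Gamma$ be the set of $\gamma$ for which a method without $\theta$ can produce $\sqrt\gamma\,\Theta+G$, with $G$ as above. Since independent noise can be added, $\Gamma$ is an interval containing $0$.

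Suppose that $p=0$, or that $p<Q(\gamma)$ for some $\gamma\in\Gamma$. Approximating the posterior mean by a Lipschitz function and adding noise, we obtain a vector of accuracy $p$. Multiplying by $X$, subtracting the correction and rescaling gives a variable $\bar S$ of variance $p$. Now apply $X^\top$ to a Lipschitz approximation $U$ of $\mathbb E[S_\perp\mid Y,\bar S]$. After correction, the limit is $\nu_U\Theta+G_U$, where

$$\nu_U=\frac{\alpha\,\mathbb E[US_\perp]}{\rho-p},\qquad\|G_U\|^2=\alpha\|U\|^2. \tag{9}$$

The ratio $\nu_U^2/\|G_U\|^2$ can be made arbitrarily close to $\alpha I(p)$. So $\bar\gamma:=\sup\Gamma\ge\alpha I(p)$.

Let $\bar p=Q(\bar\gamma)$. If $\bar p<\rho$, Lemma 5.1 gives $\bar\gamma\ge\alpha I(\bar p)$, so $Q(\alpha I(\bar p))\le\bar p$. In all cases $\bar p\ge p_{\rm AMP}\ge p^\star$. Also $p^\star<\rho$, because $\mathbb EGf=\kappa V>0$. Thus $\bar\gamma\ge\alpha I(p^\star)$.

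Cauchy–Schwarz in the last equation of (3) gives $\nu^2/\kappa^2\le\alpha I(p^\star)$. The required starting vector is therefore available. ∎

### 8.1 Proof of the Remaining Statements

**Proof of Proposition 2.1.** Propositions 4.2 and 4.3 give $\min\mathcal A_d\to\mathcal A^\star$. Then apply Proposition 4.2 to the complement of any open neighborhood of the minimizers of $\Phi$. ∎

**Proof of Theorem 2.4.** Part 1 is contained in Proposition 4.3. For part 2 we use the argument of [9].

Fix $p<\rho$ with $Q(\alpha I(p))\le p$. We claim that every square-integrable function $W$ of the limiting first list satisfies

$$(\mathbb E\Theta W)^2\le p\,\mathbb EW^2 .$$

This holds initially, since $Q(0)\le p$. Suppose it holds so far. Then $\bar S=\mathbb E[S\mid\Omega_1,\dots,\Omega_j]$ has variance $p'\le p$.

Let $U$ be a linear combination of the $U_i$, including the next one. It is a function of $Y$, of $\Omega_1,\dots,\Omega_j$ and of independent noise. By Lemma 5.4, its product with $X^\top$ has limit $\nu_U\Theta+G_U$ plus a combination of $W_1,\dots,W_j$, where (9) holds at $p'$. Cauchy–Schwarz and Lemma 5.1 give

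$$\nu_U^2\le\alpha I(p)\,\|G_U\|^2 .$$

The observations $\nu_{U_i}\Theta+G_i$ are thus jointly equivalent to one Gaussian observation of $\Theta$, with signal-to-noise ratio at most $\alpha I(p)$. The first list is a function of these observations and independent noise. So $(\mathbb E\Theta W)^2\le Q(\alpha I(p))\,\mathbb EW^2$, which proves the claim.

The limiting $(m,q)$ of any output therefore lies in the compact set $\{m^2\le q\,p_{\rm AMP}\}$. If $p^\star>p_{\rm AMP}$, this set has a closed neighborhood $\mathcal C$ in $\mathcal D$ containing no minimizer of $\Phi$. Proposition 4.2 gives the result with $\delta=\frac12(\min_{\mathcal C}\Phi-\mathcal A^\star)$. ∎
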